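# Optimal Features for Learning Risk-sensitive Cost

Claude

*Autonomous unpublished manuscript*

The function approximation scheme of Basu, Bhattacharyya and Borkar for risk-sensitive cost requires nonnegative orthogonal features. It is studied here for a diffusion discretized on a grid of $N^d$ points. Such features are shown to lower the effective risk-sensitivity parameter, and the least possible loss is found exactly. If $N^k\ll M\ll N^{k+1}$, the best choice of $M$ features retains the fraction $(k-1)/(d-1)$ of this parameter. Optimal features are constructed which depend on neither the cost nor the drift.

*Key words:* risk-sensitive cost; function approximation; state aggregation; Markov chain approximation; null Lagrangian

*MSC2020 Subject Classification:* Primary: 93E35; Secondary: 60J22, 49J45

## 1. Introduction

Reinforcement learning copes with large state spaces by seeking the value function in the span of a few features. For long run risk-sensitive cost, such a scheme was introduced by Basu, Bhattacharyya and Borkar (2008) [2]. Its analysis requires nonnegative orthogonal features, a condition labelled (†) there, whereas linear independence is enough for additive costs. The actor-critic algorithm of Guin, Borkar and Bhatnagar (2025) [9] rests on the same condition. Error bounds for given features appear in [2] and in Karmakar and Bhatnagar (2021) [12]. Both works observe that the error can vanish if a feature is built from a Perron-Frobenius eigenvector of the problem being solved. They do not determine what features chosen in advance can achieve, and the choice of features is posed as an open issue in [2].

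The application motivating [2] is a Markov chain approximation of a diffusion. We ask: *on a fine grid, how much of the risk can $M$ features satisfying (†) capture, and which features capture the most?*

Take a grid of $s=N^d$ points on the torus and risk-sensitivity parameter $1$. The obvious features, indicators of boxes, capture none of the risk once $M=o(s)$: for Brownian motion the scheme then learns the risk-neutral average cost. One can do much better. For integers $1\le k\le d-1$, put
$$\theta_k=\frac{k-1}{d-1}.$$
When $k\ge2$ and $M/N^k\to\infty$, we construct partitions for which the learned cost has a limit at least equal to the true cost at parameter $\theta_k$. This holds for every drift and running cost, with equality if the diffusion is reversible (Theorem 5.1). When $M=o(N^{k+1})$, no features satisfying (†) can guarantee a parameter above $\theta_k$ (Theorem 6.1). The optimum is thus a step function of $\ln M/\ln s$. In three dimensions, $s^{0.67}$ features can retain half of the risk-sensitivity, and $s^{0.99}$ features can retain no more.

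The closest earlier work lies in other fields. It is well known in algebraic multigrid that piecewise constant aggregation inflates the energy of smooth functions; see Braess (1995) [3] and Vaněk, Mandel and Brezina (1996) [21]. Here we need the least inflation over aggregates of arbitrary shape and weight, which does not appear to have been determined. Our construction is a staircase laminate, of the kind used to produce Sobolev maps of low rank by Liu and Malý (2016) [16], Faraco, Mora-Corral and Oliva (2018) [7] and Kleiner et al. (2024) [13]; see also Liu, Malý and Pakzad (2018) [17]. Those works concern the exponent of integrability, while we need the exact energy and a bound on the size of the image. The converse uses the null Lagrangian with which Lin (1987) [15] proved that $x/|x|$ minimizes energy. We combine it with a stopping time argument in the style of Jones (1988) [11] and David and Semmes (1993) [4].

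Section 2 sets up the problem, and Section 3 treats boxes. Section 4 constructs the features, and Section 5 identifies the cost learned with them. Section 6 proves their optimality, and Section 7 lists some remaining questions. A geometric inequality used in Sections 5 and 6 is proved in the Appendix.

## 2. Preliminaries

Let $d\ge2$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. Consider the diffusion $dX_t=b(X_t)dt+\sqrt2\,dW_t$ on $\mathbb T$, with $b$ smooth. It has a smooth invariant probability density $\rho>0$. Put $\beta=b-\nabla\ln\rho$, so that $\operatorname{div}(\rho\beta)=0$. The generator is $\mathcal S+\beta\cdot\nabla$, where $\mathcal Sv=\rho^{-1}\operatorname{div}(\rho\nabla v)$. The diffusion is reversible when $\beta=0$.

For a continuous running cost $f$ and a parameter $\theta\in(0,1]$, the risk-sensitive cost is
$$J_\theta(f)=\lim_{t\uparrow\infty}\frac1{\theta t}\ln \mathbb E\big[e^{\theta\int_0^tf(X_u)du}\big].$$
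It is the principal eigenvalue of $\theta^{-1}(\mathcal S+\beta\cdot\nabla)+f$. The quantity to be learned is $J_1(f)$. We also need the principal eigenvalue $\tilde J_\theta(f)$ of $\theta^{-1}\mathcal S+\beta\cdot\nabla+f$. Define
$$\mathcal E(u,v)=\int\nabla u\cdot\nabla v\,\rho,\qquad \mathcal E(v)=\mathcal E(v,v),\qquad \mathcal R(g)=\sup_{\varphi\in H^1}\int(\beta\cdot\nabla\varphi-|\nabla\varphi|^2)g^2\rho .$$
By Donsker and Varadhan (1975) [5], the principal eigenvalue of $\mathcal A+f$, for a diffusion generator $\mathcal A$, is $\sup_\mu\inf_{u>0}\int(f+\mathcal Au/u)\,d\mu$, where $\mu$ runs over probability measures. For smooth $f$ the supremum is attained at a smooth positive density. Substituting $d\mu=g^2\rho\,dx$ and $u=ge^{-\varphi}$, and integrating by parts (compare Rey-Bellet and Spiliopoulos (2015) [20]), we get
$$J_\theta(f)=\sup_g\Big\{\int fg^2\rho-\frac{\mathcal E(g)+\mathcal R(g)}{\theta}\Big\},\qquad 
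\tilde J_\theta(f)=\sup_g\Big\{\int fg^2\rho-\frac{\mathcal E(g)}\theta-\theta\mathcal R(g)\Big\}. \tag{1}$$
Here $g$ runs over positive Lipschitz functions with $\int g^2\rho=1$. Hence $\tilde J_\theta\ge J_\theta$, with equality in the reversible case. Since $\int\beta\cdot\nabla\varphi\,\rho=0$, completing the square gives
$$0\le\mathcal R(g)\le\frac14\int|\beta|^2(g-1/g)^2\rho \tag{2}$$
for every positive Lipschitz $g$, normalized or not.

We now discretize. Let $h=1/N$, $S_N=(h\mathbb Z/\mathbb Z)^d$ and $\Delta=h^2/(4d)$. For neighbours $x$ and $y=x\pm he_i$, let $\rho_{xy}$ be the value of $\rho$ at their midpoint. Let $\kappa_{xy}$ be the mean of $\pm\rho\beta_i$ over the common face of the cubes of side $h$ centred at $x$ and $y$. For large $N$, define a transition matrix $P$ by
$$p(y|x)=\frac{\rho_{xy}+h\kappa_{xy}/2}{4d\,\rho(x)},$$
the chain staying at $x$ with the remaining probability. This is a locally consistent approximation with time step $\Delta$, in the sense of Kushner and Dupuis (2001) [14]. We have $\kappa_{xy}=-\kappa_{yx}$, and $\sum_y\kappa_{xy}=0$ by the divergence theorem. The stationary distribution is therefore proportional to $\rho$.

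Write $\partial^h_iv(x)=(v(x+he_i)-v(x))/h$ and $\langle u,v\rangle_N=h^d\sum_x\rho(x)u(x)v(x)$, with norm $\|\cdot\|_N$. With $y=x+he_i$, set
$$\mathcal E_N(u,v)=h^d\sum_{x,i}\rho_{xy}\,\partial_i^hu(x)\,\partial_i^hv(x),\qquad 
\mathcal B_N(u,v)=h^d\sum_{x,i}\kappa_{xy}\frac{u(x)+u(y)}2\,\partial_i^hv(x).$$
We call $\mathcal E_N(v)=\mathcal E_N(v,v)$ the *energy* of $v$. Summation by parts gives
$$\Delta^{-1}\langle u,(I-P)v\rangle_N=\mathcal E_N(u,v)-\mathcal B_N(u,v),\qquad \mathcal B_N(v,v)=0. \tag{3}$$

Let $\phi^1,\dots,\phi^M$ be features on $S_N$, with span $U_N$. The assumption of [2] is:

**(†)** The features are nonzero, nonnegative and orthogonal, and $P$ restricted to the union of their supports is irreducible.

In particular their supports are disjoint. The indicators of the cells of any partition satisfy (†). For the one step cost $c(x,y)=\Delta f(x)$, define
$$A_{ij}=\langle\phi^i,e^{\Delta f}P\phi^j\rangle_N,\qquad B_{ij}=\langle\phi^i,\phi^j\rangle_N .$$
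The limit of the learning algorithm identified in [2, Theorem 5.3] is the Perron-Frobenius eigenvalue $\gamma^*$ of $B^{-1}A$. Thus the *learned cost* per unit time is
$$\hat J_N(f)=\Delta^{-1}\ln\gamma^* .$$
Like $J_\theta$ and $\tilde J_\theta$, it is monotone in $f$ and commutes with the addition of constants. All three are therefore $1$-Lipschitz in the supremum norm.

**Definition 2.1.** A sequence of feature sets *retains the level* $\theta\in(0,1]$ if $\liminf_N\hat J_N(f)\ge J_\theta(f)$ for every continuous $f$.

Throughout, $C$ denotes constants independent of $N$, and $|G|$ is the Frobenius norm of a matrix $G$.

**Lemma 2.1.** *Let $r\ge0$ be a Perron-Frobenius eigenvector of $B^{-1}A$, scaled so that $v_N=\sum_jr_j\phi^j$ has $\|v_N\|_N=1$. If $\hat J_N(f)$ is bounded below, then $\mathcal E_N(v_N)$ is bounded, and for all $u\in U_N$,*
$$\hat J_N(f)\langle u,v_N\rangle_N=\langle u,fv_N\rangle_N-\mathcal E_N(u,v_N)+\mathcal B_N(u,v_N)+O(h)\|u\|_N . \tag{4}$$

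*Proof.* Put $\lambda_N=(\gamma^*-1)/\Delta\ge\hat J_N(f)$ and $f_N=(e^{\Delta f}-1)/\Delta=f+O(\Delta)$. By (3), the equation $Ar=\gamma^*Br$ says that
$$\lambda_N\langle u,v_N\rangle_N=\langle u,f_NPv_N\rangle_N-\mathcal E_N(u,v_N)+\mathcal B_N(u,v_N),\qquad u\in U_N .$$
Taking $u=v_N$ gives $\lambda_N+\mathcal E_N(v_N)\le\|f_N\|_\infty$. Both terms are thus bounded, and $\lambda_N=\hat J_N(f)+O(\Delta)$. Finally, $\|Pv_N-v_N\|_N^2\le2\Delta\,\mathcal E_N(v_N)$ by Jensen's inequality. $\square$

For $v$ on $S_N$, let $\bar v$ be its multilinear interpolant, and let $v^0$ equal $v(x)$ on $x+[0,h)^d$. On each grid cube, $\partial_i\bar v$ is a convex combination of the values of $\partial_i^hv$ on the edges parallel to $e_i$. It follows that
$$\mathcal E(\bar v)\le(1+Ch)\,\mathcal E_N(v),\qquad \|\bar v-v^0\|_2^2\le Ch^2\mathcal E_N(v). \tag{5}$$
We write $v_N\to v$ if the energies are bounded and $\bar v_N\to v$ in $L^2$. By Rellich's theorem, any sequence bounded in norm and energy has such a limit $v\in H^1$ along a subsequence.

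Given finitely many sequences of bounded energy, we may pass to a subsequence along which all the measures $\nabla\bar u_N\cdot\nabla\bar v_N\,dx$ converge weakly. Let $[u_N,v_N]$ denote the density of the absolutely continuous part of the limit. At almost every point this bracket is bilinear and positive semidefinite. By (5),
$$\int[v_N,v_N]\,\rho\le\liminf_N\mathcal E_N(v_N). \tag{6}$$

For a $d\times d$ matrix $G$, put $\mathcal N(G)=(\operatorname{tr}G)^2-\operatorname{tr}(G^2)$. Note that
$$\mathcal N(I+a\xi^T)=d(d-1)+2(d-1)\,a\cdot\xi,\qquad a,\xi\in\mathbb R^d. \tag{7}$$
The following inequality turns a bound on the number of values of a map into a lower bound on its energy. It is proved in the Appendix.

**Theorem 2.1.** *Let $1\le k\le d-1$, and let $F_N:S_N\to\mathbb R^d$ satisfy $F_N\to F$ componentwise. Suppose that, outside a set of $o(N^d)$ points, $F_N$ takes $o(N^{k+1})$ values. Then, along any subsequence for which the brackets exist,*
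$$\mathcal N(O\nabla F)\le(k-1)\sum_{i=1}^d[F^i_N,F_N^i]\quad\text{a.e.}$$
*for every diagonal matrix $O$ with diagonal entries $\pm1$.*

There are finitely many such $O$, so $O$ may be chosen to depend on the point.

## 3. An example

Suppose an investor's log-wealth grows at the rate $-f(X_t)$, where $X$ collects $d$ economic factors. Then $-J_\theta(f)$ is the risk-adjusted growth rate at risk aversion $\theta$. Take $b=0$, and group the grid points into boxes of $m^d$ points, so that $M=s/m^d$.

A function constant on boxes is also a function on the grid $S_{N/m}$. Two adjacent boxes are joined by $m^{d-1}$ edges, and so
$$\mathcal E_N(v)=m\,\mathcal E_{N/m}(v).$$
In other words, the aggregated factors move $m$ times too fast, and their fluctuations average out too soon.

For fixed $m$, Lemma 5.2 below gives $\hat J_N(f)\to J_{1/m}(f)$. The investor learns the growth rate of someone $m$ times less risk averse. If $m\to\infty$, then $\mathcal E_{N/m}(v_N)\to0$ in Lemma 2.1, so $v_N\to1$ by the discrete Poincaré inequality. Taking $u=1$ in (4) then gives $\hat J_N(f)\to\int f$, the risk-neutral cost.

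Without (†) there is no such obstruction. If the features are the trigonometric polynomials up to a fixed degree, then $\Delta^{-1}(B^{-1}A-I)$ tends to the Rayleigh-Ritz matrix of $\mathcal S+f$. Its largest eigenvalue approaches $J_1(f)$ as the degree grows.

## 4. The features

In this section and the next, $2\le k\le d-1$. Our cells will be the level sets of a map that collapses the torus onto a $k$-dimensional skeleton with nearly minimal energy. Let $\Gamma_q$ be the set of points of $\mathbb R^d$ having at least $d-k$ coordinates in $q^{-1}\mathbb Z$.

**Lemma 4.1.** *For each $\varepsilon>0$ there are an integer $q$ and a map $\Psi:\mathbb R^d\to\mathbb R^d$ such that $\Psi(x)-x$ is bounded, $\mathbb Z^d$-periodic and in $H^1(\mathbb T)$, $\Psi(x)\in\Gamma_q$ a.e., and*
$$\int_{\mathbb T}|\nabla\Psi^T\xi|^2\le(\theta_k^{-1}+\varepsilon)|\xi|^2,\qquad\xi\in\mathbb R^d .$$

*Proof.* We freeze the coordinates in stages, until at most $k$ of them are free. Fix $\alpha\in(0,1)$ and $n\ge1$. Let $\sigma(t)=\lfloor t\rfloor+\min\{(t-\lfloor t\rfloor)/\alpha,\,1\}$. For integers $q_1\mid q_2\mid\dots\mid q_n=q$ to be chosen, put
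$$\psi_0(t)=t,\qquad\psi_j=q_j^{-1}\sigma(q_j\psi_{j-1}).$$
These functions are continuous and piecewise linear, with $\psi_j(t+1)=\psi_j(t)+1$ and $|\psi_j-\psi_{j-1}|\le1/q_j$. Let $E_j$ be the closure of $\{\psi_j'\ne0\}$. By induction, the $E_j$ decrease, $\psi_j'=\alpha^{-j}1_{E_j}$ a.e., $|E_j\cap[0,1]|=\alpha^j$, and
$$\psi_l(t)=\psi_j(t)\in q_j^{-1}\mathbb Z\qquad\text{for } t\notin E_j,\ l\ge j. \tag{8}$$

Let $\Omega_j$ be the closed set of points having at least $k+1$ coordinates in $E_j$. Let $\chi_j$ be a periodic Lipschitz function with values in $[0,1]$ and equal to $1$ on $\Omega_{j-1}$. Define
$$\Psi_0^i(x)=x_i+\sum_{j=1}^n\chi_j(x)\big(\psi_j(x_i)-\psi_{j-1}(x_i)\big).$$
On $\Omega_n$ we have $\Psi_0^i(x)=\psi_n(x_i)$. For $x\notin\Omega_n$, let $T=\min\{j:x\notin\Omega_j\}$. Then $\chi_j(x)=1$ for $j\le T$, and at least $d-k$ coordinates of $x$ lie outside $E_T$. So $\Psi_0(x)\in\Gamma_q$ by (8).

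*The energy off $\Omega_n$.* Let $G(x)=\operatorname{diag}(\psi_T'(x_i))$ there. Then
$$\|\nabla\Psi_0-G\|_{L^2(\mathbb T\setminus\Omega_n)}\le C\sum_{j=1}^n\Big(\alpha^{-j}\|\chi_j-1_{\Omega_{j-1}}\|_2+\frac{\operatorname{Lip}(\chi_j)}{q_j}\Big). \tag{9}$$
Choosing $\chi_1,q_1,\chi_2,q_2,\dots$ in this order makes (9) as small as we wish.

Let $x$ be uniform on $\mathbb T$. The indicators $1_{E_j}(x_i)$ have the same joint law as $1\{\zeta_i>j\ln(1/\alpha)\}$, where $\zeta_1,\dots,\zeta_d$ are independent unit exponentials. Let $\zeta$ be the $(d-k)$-th smallest $\zeta_i$. Under this coupling, $\alpha^{-T}\le\alpha^{-1}e^{\zeta}$. Also, $\zeta$ is a sum of independent exponentials with rates $d,d-1,\dots,k+1$. Since $G$ has at most $k$ nonzero entries, each equal to $\alpha^{-T}$,
$$\int_{\mathbb T\setminus\Omega_n}|G|^2\le\frac{k}{\alpha^2}\,\mathbb E[e^{2\zeta}]=\frac k{\alpha^{2}}\prod_{j=k+1}^d\frac j{j-2}=\frac{d}{\alpha^{2}\theta_k}.$$
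As $G$ is diagonal with exchangeable entries,
$$\int_{\mathbb T\setminus\Omega_n}|G\xi|^2\le\alpha^{-2}\theta_k^{-1}|\xi|^2. \tag{10}$$

*The correction on $\Omega_n$.* We use a retraction of the type introduced by Federer and Fleming (1960) [8]. For $y\in\mathbb R^d$, let $z$ be the centre of a cube of the lattice $q^{-1}\mathbb Z^d$ containing $y$, and put $t=2q(y-z)\in[-1,1]^d$. Let $\nu(y)$ be the $(k+1)$-th smallest of the $|t_i|$. For $\delta\in(0,1)$, set
$$\Theta_\delta(y)_i=z_i+\frac{t_i}{2q\max\{|t_i|,\nu(y),\delta\}} .$$
This does not depend on the choice of cube. The map $\Theta_\delta$ is Lipschitz, with local Lipschitz constant at most $C/\nu(y)$. It fixes $\Gamma_q$, where $\nu=1$, and it sends $\{\nu\ge\delta\}$ into $\Gamma_q$. In particular $\Theta_\delta\circ\Psi_0=\Psi_0$ off $\Omega_n$.

Split $\Omega_n$ according to the set of indices $i$ with $x_i\in E_n$. Each piece has measure at most $\alpha^{n(k+1)}$. Conditionally on a piece, the numbers $|t_i|$ associated with $y=\Psi_0(x)$ are independent and uniform on $[0,1]$ for these indices, and equal $1$ for the others. The conditional probability that $\nu\le u$ is thus at most $Cu^{k+1}$. Since $k+1\ge3$, the conditional mean of $\nu^{-2}$ is at most $C$. Hence
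$$\int_{\Omega_n}|\nabla(\Theta_\delta\circ\Psi_0)|^2\le C\alpha^{-2n}\alpha^{n(k+1)}=C\alpha^{n(k-1)}, \tag{11}$$
with $C$ depending only on $d$.

As $\delta\downarrow0$, the maps $\Theta_\delta\circ\Psi_0$ converge a.e. and weakly in $H^1_{\rm loc}$ to a map $\Psi$ with values in $\Gamma_q$. Choose $\alpha$ near $1$, then $n$ large, and then make (9) small. The claim follows from (9)–(11) and weak lower semicontinuity. $\square$

**Lemma 4.2.** *Suppose $M_N/N^k\to\infty$. There are partitions of $S_N$ into at most $\min(M_N,N^{k+1/2})$ cells whose indicators have the following property. For every smooth drift and every $g\in H^1$, there are $g_N\in U_N$ with*
$$g_N\to g,\qquad\limsup_N\mathcal E_N(g_N)\le\theta_k^{-1}\mathcal E(g).$$

*Proof.* The energies depend on the drift only through $\rho$. Fix $\varepsilon>0$ and finitely many smooth pairs $(g,\rho)$. With $\Psi$ from Lemma 4.1, let $\Psi_m(x)=\Psi(mx)/m$, regarded as a map of $\mathbb T$ to itself. Put $u=g\circ\Psi_m$, so that $\nabla u(x)=\nabla\Psi(mx)^T\nabla g(\Psi_m(x))$. As $m\to\infty$ we have $u\to g$ uniformly. By periodic averaging, $\limsup_m\mathcal E(u)\le(\theta_k^{-1}+\varepsilon)\mathcal E(g)$. Fix $m$ large.

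Let $a$ be uniform on $[0,h)^d$, and write $w^a(x)=w(x+a)$ for $x\in S_N$. For every $w\in H^1$ we have $\mathbb E[\mathcal E_N(w^a)]\le C\|\nabla w\|_2^2$. For smooth $w$, $\mathcal E_N(w^a)\to\mathcal E(w)$ uniformly in $a$. By density, $\mathcal E_N(u^a)\to\mathcal E(u)$ in probability. We may therefore choose $a=a_N$ so that this convergence holds for all our pairs, and so that $\Psi_m(x+a)\in\Gamma_{mq}$ for all $x\in S_N$.

Fix a large integer $K$. Let $z(x)\in\mathbb T$ be the point obtained by rounding each coordinate of $\Psi_m(x+a)$ down to a multiple of $h/K$. *The cells are the level sets of $z$.* Their number is at most
$$\binom dk(mq)^{d-k}(KN)^k .$$
The function $g\circ z$ is constant on cells. It differs from $u^a$ by at most $Ch/K$, so $\mathcal E_N(g\circ z-u^a)\le C/K^2$.

Now list a set of smooth pairs $(g,\rho)$ that is countable and dense, in $H^1$ for $g$ and in the uniform norm for $\rho$. The above gives, for each $L$, constants $C_L$ and $N_L$ with this property. For $N\ge N_L$, one partition with at most $C_LN^k$ cells provides, for each of the first $L$ pairs, a function $g_N\in U_N$ with
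$$\max_{S_N}|g_N-g|\le1/L,\qquad\mathcal E_N(g_N)\le\theta_k^{-1}\mathcal E(g)+1/L .$$
Let $L=L(N)\to\infty$ so slowly that $N\ge N_L$ and $C_LN^k\le\min(M_N,N^{k+1/2})$. This proves the claim for the listed pairs. It extends to all $\rho$, because uniformly close densities give energies with ratio close to $1$. It extends to all $g$ by a diagonal argument. $\square$

## 5. Convergence analysis

The partitions just constructed attain equality in Theorem 2.1. This fact alone determines their limiting energy.

**Lemma 5.1.** *For the partitions of Lemma 4.2, if $v_N\in U_N$ and $v_N\to v$ along a subsequence, then $\liminf\mathcal E_N(v_N)\ge\theta_k^{-1}\mathcal E(v)$ along it.*

*Proof.* Let $F^i(x)=\operatorname{dist}(x_i,\mathbb Z)$. Then $\mathcal E(F^i)=1$, and $\nabla F$ is a.e. diagonal with entries $\pm1$. Take $F_N^i\to F^i$ from Lemma 4.2. Pass to a subsequence that realizes the lower limit and along which all brackets exist.

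Any $d$-tuple of functions in $U_N$ takes $o(N^{k+1})$ values. Theorem 2.1 with $O=\nabla F(x)$ gives
$$\sum_i[F_N^i,F_N^i]\ge\frac{d(d-1)}{k-1}=\frac d{\theta_k}\quad\text{a.e.}$$
By (6), the integral of the left side against $\rho$ is at most $d/\theta_k$. So equality holds a.e.

Next apply Theorem 2.1 to $F_N+v_Na$, for $a\in\mathbb Q^d$. Use (7) and cancel the equal constant terms. This gives, a.e. and for all such $a$,
$$2(d-1)\sum_ia_i\nabla F^i\cdot\nabla v\le(k-1)\Big(2\sum_ia_i[F^i_N,v_N]+|a|^2[v_N,v_N]\Big).$$
Letting $a\to0$ shows that the linear terms agree, that is,
$$[F_N^i,v_N]=\theta_k^{-1}\nabla F^i\cdot\nabla v .$$
The same argument with $F_N^j$ in place of $v_N$ gives $[F_N^i,F_N^j]=\theta_k^{-1}\delta_{ij}$. By Bessel's inequality,
$$[v_N,v_N]\ge\theta_k\sum_i[F_N^i,v_N]^2=\theta_k^{-1}|\nabla v|^2 .$$
Now integrate against $\rho$ and use (6). $\square$

Lemmas 4.2 and 5.1 amount to convergence of the energies in the sense of Mosco (1994) [18]. The passage to eigenvalues is routine.

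**Lemma 5.2.** *Suppose the features are indicators of partitions for which the energy conclusions of Lemmas 4.2 and 5.1 hold, for the given drift, with some $\theta\in(0,1]$ in place of $\theta_k$. Then $\hat J_N(f)\to\tilde J_\theta(f)$ for every continuous $f$.*

*Proof.* We may take $f$ smooth. For zero cost $B^{-1}A$ is stochastic, so $|\hat J_N(f)|\le\|f\|_\infty$. Let $v_N$ be as in Lemma 2.1. Every subsequence has a further one along which $\hat J_N(f)\to\lambda$ and $v_N\to v$, where $v\ge0$ and $\int v^2\rho=1$.

Given $u\in H^1$, choose $u_N\in U_N$ with $u_N\to u$ and $\mathcal E_N(u_N)\to\theta^{-1}\mathcal E(u)$. Let $e$ be a limit point of $\mathcal E_N(u_N,v_N)$. The lower bound applied to $u_N+tv_N$ gives
$$\theta^{-1}\mathcal E(u)+2te+Ct^2\ge\theta^{-1}\mathcal E(u+tv),\qquad t\in\mathbb R .$$
Hence $e=\theta^{-1}\mathcal E(u,v)$. Moreover $u_N^0\to u$ strongly and $(\partial_i^hv_N)^0\to\partial_iv$ weakly in $L^2$, so $\mathcal B_N(u_N,v_N)\to\int u\,\beta\cdot\nabla v\,\rho$.

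Passing to the limit in (4), we find that $v$ is a weak solution of
$$(\theta^{-1}\mathcal S+\beta\cdot\nabla+f)v=\lambda v .$$
Pairing with the positive principal eigenfunction of the adjoint gives $\lambda=\tilde J_\theta(f)$. $\square$

The partition into single points satisfies the hypothesis with $\theta=1$. So the exact risk-sensitive cost of the chain, per unit time, tends to $J_1(f)$, and any loss is due to the features. Combining Lemmas 4.2, 5.1 and 5.2 with (1), we obtain:

**Theorem 5.1.** *Let $2\le k\le d-1$ and $M_N/N^k\to\infty$. There are partitions of $S_N$ into at most $M_N$ cells such that, for every smooth drift and every continuous $f$,*
$$\lim_{N\to\infty}\hat J_N(f)=\tilde J_{\theta_k}(f)\ge J_{\theta_k}(f).$$
*If the diffusion is reversible, the limit equals $J_{\theta_k}(f)$.*

## 6. The case of general features

We now allow arbitrary features satisfying (†). They may be weighted, need not cover $S_N$, and may depend on the drift. Here $N$ may run through any infinite set of integers.

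**Lemma 6.1.** *Suppose the features retain the level $\theta$. For every positive Lipschitz $g$ there are nonnegative $v_N\in U_N$ with*
$$v_N\to g,\qquad\limsup_N\mathcal E_N(v_N)\le\theta^{-1}\big(\mathcal E(g)+\mathcal R(g)\big).$$

*Proof.* By homogeneity, assume $\int g^2\rho=1$. Let $U_N^+=\{v\in U_N:v\ge0,\ \|v\|_N=1\}$ and
$$\Lambda_N(f)=\max_{v\in U_N^+}\big\{\langle f,v^2\rangle_N-\mathcal E_N(v)\big\}.$$
Testing (4) against the eigenvector itself gives $\hat J_N(f)\le\Lambda_N(f)+O(h)$. So $\liminf\Lambda_N(f)\ge J_\theta(f)$. Let $\mathcal F_K$ be the compact convex set of functions whose supremum norm and Lipschitz constant are at most $K$. Both $\Lambda_N$ and $J_\theta$ are $1$-Lipschitz, so the last inequality is uniform on $\mathcal F_K$.

Because the features have disjoint supports, the squares of the elements of $U_N^+$ form a simplex. Because $(\sqrt a-\sqrt{a'})^2$ is jointly convex, $\mathcal E_N(v)$ is a convex function of $v^2$. The minimax theorem therefore gives
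$$\min_{v\in U_N^+}\Big\{\mathcal E_N(v)+K\max_{f\in\mathcal F_1}\Big(\int fg^2\rho-\langle f,v^2\rangle_N\Big)\Big\}=\max_{f\in\mathcal F_K}\Big(\int fg^2\rho-\Lambda_N(f)\Big).$$
For fixed $K$, (1) bounds the right side by $\theta^{-1}(\mathcal E(g)+\mathcal R(g))+o(1)$. This remains true if $K=K_N\to\infty$ slowly enough.

Both terms on the left are nonnegative. So the minimizers $v_N$ obey the stated energy bound, and $\langle f,v_N^2\rangle_N\to\int fg^2\rho$ for all Lipschitz $f$. Any subsequential limit $v$ of $v_N$ then has $v\ge0$ and $v^2=g^2$. $\square$

**Theorem 6.1.** *Let $1\le k\le d-1$. If $M_N=o(N^{k+1})$ features satisfying (†) retain the level $\theta$, then $\theta\le\theta_k$. In particular, $o(N^2)$ such features retain no positive level.*

*Proof.* By (2), $\mathcal R(1)=0$. Lemma 6.1 thus gives nonnegative $w_N\in U_N$ with $w_N\to1$ and $\mathcal E_N(w_N)\to0$. Choose $\delta_N\downarrow0$ so that $w_N\ge1-\delta_N$ outside a set of $o(N^d)$ points.

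Fix $n\ge1$ and let $F^i(x)=1+\operatorname{dist}(x_i,n^{-1}\mathbb Z)$. Then $\mathcal E(F^i)=1$, and $\mathcal R(F^i)\le C/n^2$ by (2), with $C$ independent of $n$. Take $v_N^i\to F^i$ from Lemma 6.1. We remove the weights of the features by setting
$$F_N^i=\frac{\min\{v_N^i,\,2w_N\}}{\max\{w_N,\,1-\delta_N\}} .$$
Where $w_N\ge1-\delta_N$, this equals $\min\{v_N^i/w_N,2\}$, which is constant on the support of each feature. So $F_N$ takes at most $M_N$ values there.

As a function of $(v_N^i,w_N)\in[0,\infty)^2$, the quotient has Lipschitz constants $1/(1-\delta_N)$ and $2/(1-\delta_N)$ in its two arguments. Hence
$$\mathcal E_N(F_N^i)^{1/2}\le\frac{\mathcal E_N(v_N^i)^{1/2}+2\,\mathcal E_N(w_N)^{1/2}}{1-\delta_N},$$
and $\limsup\mathcal E_N(F^i_N)\le\theta^{-1}(1+C/n^2)$. Also $(F_N^i)^0$ is bounded and tends to $F^i$ in measure, so $F_N^i\to F^i$.

Apply Theorem 2.1 with $O=\nabla F(x)$, integrate against $\rho$, and use (6). This gives
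$$d(d-1)\le(k-1)\,d\,\theta^{-1}(1+C/n^2).$$
Let $n\to\infty$. $\square$

Together with Theorem 5.1, this answers our question.

**Corollary 6.1.** *Let $2\le k\le d-1$, $M_N/N^k\to\infty$ and $M_N/N^{k+1}\to0$. For every smooth drift, the largest level retained by at most $M_N$ features satisfying (†) is $(k-1)/(d-1)$.*

The obstruction is already visible on finitely many costs, even if they are revealed before the features are chosen.

**Corollary 6.2.** *Fix the drift, $1\le k\le d-1$ and $\theta\in(\theta_k,1]$. There are an integer $L$ and smooth costs $f_1,\dots,f_L$ such that, for all $N\ge L$ and any $M\le N^{k+1}/L$ features satisfying (†),*
$$\hat J_N(f_l)\le J_\theta(f_l)-1/L\quad\text{for some } l\le L .$$

*Proof.* Let $\{f_l\}$ be a sequence of smooth functions dense in $C(\mathbb T)$. Suppose the assertion fails for every $L$. Along a subsequence, the counterexamples have $o(N^{k+1})$ features and retain the level $\theta$. This contradicts Theorem 6.1. $\square$

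The case $k=d-1$, $\theta=1$ shows that, under (†), learning a fixed finite list of costs to a fixed accuracy takes a number of features proportional to the number of states.

## 7. Conclusion

For discretized diffusions on the torus, we have found the exact price of assumption (†), and features that pay no more than this price. The following questions remain.

(i) The optimal level at the critical sizes $M\asymp N^k$.

(ii) Rates of convergence. The construction is asymptotic and its constants are large, so we make no claim about grids of practical size.

(iii) State dependent diffusion matrices and noncompact state spaces.

(iv) The effect of the reduced risk-sensitivity on the policies found by actor-critic schemes such as that of [9].

## Appendix A

Here we prove Theorem 2.1. In Lemmas A.1 and A.2, $C$ depends only on $d$. We write $\ell(Q)$ for the side of a cube $Q$, and $3Q$ for its concentric triple. Put $Q_0=[0,1)^d$. Two known results are used.

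**(D)** (Dorronsoro (1985) [6]; in this form, Orponen [19, Theorem 1.1].) If $F:\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz, then
$$\sum_{Q\subset Q_0\text{ dyadic}}\ell(Q)^{-2}\inf_{a\text{ affine}}\int_{3Q}|F-a|^2\le C .$$

**(H)** (Hajłasz (1996) [10].) If $F\in H^1(Q_0)$, there is $g\ge0$ with $\|g\|_2\le C\|F\|_{H^1}$ such that $|F(x)-F(y)|\le|x-y|(g(x)+g(y))$ for all $x,y$ outside a null set.

The first lemma collects the standard facts behind the argument of [15].

**Lemma A.1.** *(i) If $\operatorname{rank}G\le k$, then $\mathcal N(G)\le(k-1)|G|^2$.*

*(ii) For $L$-Lipschitz maps $F,F'$ of $\mathbb R^d$ and any cube $Q$,*
$$\Big|\int_Q\big(\mathcal N(\nabla F)-\mathcal N(\nabla F')\big)\Big|\le CL\,\ell(Q)^{d-1}\sup_Q|F-F'| .$$

*Proof.* (i) Let $z_1,\dots,z_k$ be eigenvalues of $G$ that include all the nonzero ones. Then $\mathcal N(G)=\sum_{i\ne j}z_iz_j\le(k-1)\sum|z_i|^2$. Schur's inequality gives $\sum|z_i|^2\le|G|^2$.

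(ii) By mollification, assume the maps are smooth. With $u=F-F'$ and $w=F+F'$, the integrand equals $\operatorname{div}(u\operatorname{div}w-(\nabla w)u)$. Apply the divergence theorem. $\square$

The next lemma replaces the rank condition by a bound on the size of the image.

**Lemma A.2.** *For each $\eta\in(0,1)$ there is $K=K(\eta,d)$ with the following property. Let $F:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz, $Y\subset\mathbb R^d$ finite, and $r>0$. Then*
$$\int_{Q_0}\big(\mathcal N(\nabla F)-(k-1)|\nabla F|^2\big)\le C\eta+C\big|\{x\in Q_0:\operatorname{dist}(F(x),Y)>r\}\big|+K\,\#Y\,r^{k+1}.$$

*Proof.* Put $m=k+1$ and $\varepsilon=\eta/6$. The constants $K_0,K_1,\dots$ depend only on $\eta$ and $d$. For a dyadic cube $Q\subset Q_0$, let $G_Q$ be the mean of $\nabla F$ over $Q$. Call $Q$ *flat* if
$$|F(x)-F(x')-G_Q(x-x')|\le\varepsilon\ell(Q)\qquad\text{for all }x,x'\in3Q .$$
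Suppose the term of $Q$ in (D) is a sufficiently small multiple of $|Q|$. By rescaling and the Arzelà-Ascoli theorem, $F$ is then uniformly close to an affine map on $3Q$, relative to $\ell(Q)$. By the divergence theorem the slope of this map is close to $G_Q$, so $Q$ is flat. Hence the non-flat cubes have total volume at most $K_0$.

Call $Q$ *degenerate* if it is flat and the $m$-th largest singular value of $G_Q$ is at most $\eta$. For such a cube, $G_Q$ is within $C\eta$ of a matrix of rank at most $k$. Lemma A.1 and Jensen's inequality give
$$\int_Q\big(\mathcal N(\nabla F)-(k-1)|\nabla F|^2\big)\le|Q|\big(\mathcal N(G_Q)+C\varepsilon-(k-1)|G_Q|^2\big)\le C\eta|Q|. \tag{12}$$
We shall show that disjoint degenerate cubes cover all of $Q_0$, up to a set whose measure is bounded by the right side of the lemma.

*Step 1: stopping times.* Define the *successors* of a dyadic cube $R$ as follows.

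- If $R$ is not flat, they are its $2^d$ children.
- If $R$ is degenerate, there are none.
- Otherwise, they are the maximal dyadic $Q\subsetneq R$ that are not flat or have $|G_Q-G_R|>\varepsilon$.

Let $\mathcal G_0=\{Q_0\}$, let $\mathcal G_{n+1}$ consist of the successors of the cubes in $\mathcal G_n$, and let $\mathcal G=\bigcup_n\mathcal G_n$. Summing over the successors $Q$ of $R$, we have
$$\int_R|\nabla F-G_R|^2\ge\sum_Q\Big(\int_Q|\nabla F-G_Q|^2+|Q|\,|G_Q-G_R|^2\Big).$$
This telescopes over the generations. So the successors with $|G_Q-G_R|>\varepsilon$ have total volume at most $d/\varepsilon^2$. Every other successor is non-flat or is a child of a non-flat cube. Thus
$$\sum_{Q\in\mathcal G}|Q|\le K_1:=1+2K_0+d/\varepsilon^2 .$$
The volume of $\mathcal G_n$ is nonincreasing in $n$, so it is at most $\eta$ for $n_0=\lceil K_1/\eta\rceil$.

Let $Z_0$ be the union of the degenerate cubes of $\mathcal G$. These cubes are disjoint. Put $\tau=\eta/(2dK_1)$. Let $Z_1$ be the union of the cubes of $\mathcal G_{n_0}$ and of the layers $\{x\in Q:\operatorname{dist}(x,\partial Q)<\tau\ell(Q)\}$, $Q\in\mathcal G$. Then $|Z_1|\le2\eta$.

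*Step 2: reduction to one generation.* Fix $y\in Y$ and let
$$W=\{x\in Q_0\setminus(Z_0\cup Z_1):|F(x)-y|\le r\}.$$
It suffices to prove $|W|\le K_3r^m$. Indeed, summing over $y$ then gives
$$|Q_0\setminus Z_0|\le2\eta+|\{x\in Q_0:\operatorname{dist}(F(x),Y)>r\}|+K_3\,\#Y\,r^m .$$
The integrand in the lemma is bounded by $C$ on $Q_0\setminus Z_0$, and (12) applies on $Z_0$.

Put $\omega(Q)=|Q|\min\{1,r/\ell(Q)\}^m$. Let $R^\circ$ be the part of $R$ lying in no successor. We claim that, for every $R\in\mathcal G$ meeting $W$,
$$|W\cap R^\circ|+\sum_{Q}\omega(Q)\le K_2\,\omega(R), \tag{13}$$
where $Q$ runs over the successors of $R$ that meet $W$, and $K_2\ge1$. Granting this, the cubes of $\mathcal G_n$ that meet $W$ have total weight $\omega$ at most $K_2^nr^m$. Each point of $W$ lies in $R^\circ$ for some $R\in\mathcal G_n$ with $n<n_0$. Hence $|W|\le n_0K_2^{n_0}r^m$, as required.

If $r\ge\ell(R)$, the left side of (13) is at most $|R|=\omega(R)$. If $R$ is not flat, it is at most $2^m\omega(R)$. Degenerate cubes of $\mathcal G$ do not meet $W$. So assume that $R$ is flat and not degenerate, and that $r<\ell(R)$.

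*Step 3: a cone condition.* For $x\in R$, let $\ell(x)$ be the side of the successor containing $x$, with $\ell(x)=0$ on $R^\circ$. For distinct $x,x'\in R$, put $z=x-x'$. Let $Q$ be the smallest dyadic cube containing $x$ with $\ell(Q)\ge\max\{|z|_\infty,2\ell(x)\}$. Then $Q\subset R$, $x'\in3Q$ and $\ell(Q)\le2\max\{|z|,\ell(x)\}$. Since $Q$ is contained in no successor, it is flat and $|G_Q-G_R|\le\varepsilon$. The same holds with $x$ and $x'$ interchanged. Therefore
$$|F(x)-F(x')-G_Rz|\le\frac\eta2\big(|z|+\min\{\ell(x),\ell(x')\}\big).$$
Let $V$ be the span of the $m$ leading right singular vectors of $G_R$. Write $z=z_V+z_\perp$ with $z_V\in V$ and $z_\perp\perp V$. Then $|G_Rz|\ge\eta|z_V|$. For $x,x'\in W$ we have $|F(x)-F(x')|\le2r$, and so
$$|z|\le2|z_\perp|+4r/\eta+\min\{\ell(x),\ell(x')\}. \tag{14}$$

*Step 4: slicing.* Let $\Sigma$ consist of $W\cap R^\circ$ and of one point of $W\cap Q$ for each successor $Q$ that meets $W$. For $x\in\Sigma$, let $B_x$ be the closed ball about $x$ of radius $\tau\ell(x)/8$, which is a single point if $\ell(x)=0$. Since $W$ avoids $Z_1$, these balls lie in $R$, and distinct $x,x'\in\Sigma$ satisfy
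$$|x-x'|\ge\tau\max\{\ell(x),\ell(x')\}. \tag{15}$$
In particular the balls are disjoint. Let $\chi$ equal $\min\{1,r/\ell(x)\}^m$ on $B_x$, with $r/0=\infty$, and vanish elsewhere. The left side of (13) is at most $C\tau^{-d}\int\chi$.

Fix a translate $V'$ of $V$ that meets some ball, and let $\Sigma'=\{x\in\Sigma:B_x\cap V'\ne\emptyset\}$. For distinct $x,x'\in\Sigma'$, (15) gives $|z_\perp|\le\tau(\ell(x)+\ell(x'))/8\le|z|/4$. Then (14) becomes
$$|x-x'|\le8r/\eta+2\min\{\ell(x),\ell(x')\}. \tag{16}$$
Let $\ell_0=\inf_{\Sigma'}\ell$, and pick $x_0\in\Sigma'$ with $\ell(x_0)\le\ell_0+r$. By (15) and (16), all the balls $B_x$, $x\in\Sigma'$, lie within distance $C(r+\ell_0)/\eta$ of $x_0$. Consequently
$$\int_{V'}\chi\le C\eta^{-m}(r+\ell_0)^m\min\{1,r/\ell_0\}^m\le C\eta^{-m}r^m .$$
The projection of $R$ on $V^\perp$ has $(d-m)$-dimensional volume at most $C\ell(R)^{d-m}$. By Fubini's theorem, $\int\chi\le C\eta^{-m}r^m\ell(R)^{d-m}=C\eta^{-m}\omega(R)$. This proves (13). $\square$

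The passage from Lipschitz maps to maps of bounded energy uses the truncation method of Acerbi and Fusco (1984) [1].

**Proof of Theorem 2.1.** Replacing $F_N$ by $OF_N$, we may take $O=I$. Let $\mu$ be the weak limit of $|\nabla\bar F_N|^2dx$. By differentiation of measures, it suffices to show that
$$\int_R\mathcal N(\nabla F)\le(k-1)\mu(R) \tag{17}$$
for every small closed cube $R$.

Let $Y_N$ be the set of $o(N^{k+1})$ values in the hypothesis. Choose $r_N$ with $r_N/h\to\infty$ and $\#Y_N\,r_N^{k+1}\to0$. By (5) and Chebyshev's inequality, $\operatorname{dist}(\bar F_N,Y_N)\le r_N$ outside a set of measure $o(1)$. The last two properties survive a fixed rescaling, so we may assume that $R$ is the unit cube.

Let $g_N$ be the function given by (H) for $\bar F_N$. Then
$$\sum_{j\ge1}4^j\,|\{2g_N>2^j\}|\le C\|g_N\|_2^2\le C .$$
Fix $\delta\in(0,1)$. For each $N$, one of the first $\lceil C/\delta\rceil$ terms is at most $\delta$. Along a subsequence its index $j$ is constant; put $L=2^j$. By Kirszbraun's theorem, there is an $L$-Lipschitz map $\tilde F_N$ on $\mathbb R^d$ that agrees with $\bar F_N$ a.e. on $\{2g_N\le L\}$. Thus the two maps agree on $R$ outside a set of measure at most $\delta/L^2$.

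Along a further subsequence, $\tilde F_N\to\tilde F$ locally uniformly and $\bar F_N\to F$ a.e. By Fatou's lemma, $|R\cap\{\tilde F\ne F\}|\le\delta/L^2$.

Apply Lemma A.2 to $\tilde F_N/L$, $Y_N/L$ and $r_N/L$, with $\eta=\delta/L^2$. Gradients agree a.e. where the maps agree, so
$$\int_R\mathcal N(\nabla\tilde F_N)\le(k-1)\int_R|\nabla\bar F_N|^2+C\delta+o(1),$$
with $C$ independent of $\delta$. By Lemma A.1(ii), the left side tends to $\int_R\mathcal N(\nabla\tilde F)$. Since $R$ is closed, this limit is at most $(k-1)\mu(R)+C\delta$. Finally,
$$\Big|\int_R\big(\mathcal N(\nabla F)-\mathcal N(\nabla\tilde F)\big)\Big|\le C\delta+C\int_{R\cap\{\tilde F\ne F\}}|\nabla F|^2 ,$$
and the right side tends to $0$ with $\delta$. This proves (17). $\square$
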